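# Finding Shortest Distinguishing Strings Faster on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Two hypotheses of an active learning algorithm can be compared by looking up shortest distinguishing strings for pairs of their states. For $n$ states and $k$ input symbols, the best known bound for finding these strings for all pairs is $O(kn\log n)$, which is inherited from Hopcroft's algorithm. This paper lowers the bound to $O(kn\log(2+n/k))$ expected time, with an answer that is always correct. Hence, the complete table of strings can be filled in expected time $O(kn+n^2)$ for every alphabet, which is linear in the size of the input and the table.

If the strings need not be shortest, the quadratic term can be lowered as well. A second randomized algorithm finds the partition of equivalent states in expected time $O(kn+n^{1.98})$. In particular, it minimizes automata in linear time whenever $k\ge n^{0.98}$.

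**Keywords:** Active automata learning, distinguishing string, partition refinement, automata minimization, randomized algorithm

## 1 Introduction

Software that has been in use for years seldom comes with an accurate model. Active automata learning (Angluin, 1987) recovers one by experimenting with the system. Along the way it produces a sequence of hypotheses, and a user who stops early wants the latest one to be the best.

Smetsers et al. (2014) enforce this by comparing successive hypotheses on a shortest string that distinguishes them. Van den Bos (2015) lets the comparison start after any user log. Her algorithms therefore fill a table with a shortest distinguishing string for every pair of states. They take $O(n^2)$ time under side conditions, one of which is $k\log n\le n$.

That condition comes from the algorithm of Hopcroft (1971), which may read each transition about $\log n$ times. Smetsers et al. (2016) represent all the strings in $O(kn\log n)$ time, so their bound has the same factor. It is most costly for large alphabets, such as those of messages with parameters.

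Most of this reading changes nothing, since a partition of $n$ states can be split only $n-1$ times. This paper uses random checksums to find out where reading is needed. A split changes only two of the weights from which the checksums are formed, however many states it moves.

The gain depends on the alphabet. For shortest strings the new bound is $o(kn\log n)$ when $k\ge n^{1-o(1)}$, and it is never worse than $O(kn\log n)$. For minimization the logarithm disappears when $k\ge n^{0.98}$. No improvement is claimed for a fixed alphabet.

First, the models and the results are stated. Next, the algorithm for shortest strings is presented and analysed. After that, the second algorithm is given, and both are compared with earlier work.

## 2 Distinguishing the states of hypotheses

### 2.1 Models

Two hypotheses are treated as one automaton by taking their disjoint union. Initial states play no role in the algorithms.

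**Definition 1** An *automaton* is a DFA, Moore machine or Mealy machine with states $Q=\{1,\dots,n\}$, input symbols $\Sigma=\{1,\dots,k\}$ and a total transition function $\delta$. Write $\delta_a^{-1}(C)=\{q\mid\delta(q,a)\in C\}$.

- In the *initial partition* $P_0$, two states share a block if they have the same output. For a Mealy machine, they must have the same output on every input symbol.
- For $t\ge1$, two states share a block of $P_t$ if they share a block of $P_{t-1}$, and so do their $a$-successors for every $a$. Put $P_{-1}=\{Q\}$.
- $\mathrm{sep}(p,q)$ is the least $t$ for which $P_t$ separates $p$ and $q$. If there is none, it is $\infty$, and the states are *equivalent*.

By induction, $\mathrm{sep}(p,q)$ is the least length of a string that leads $p$ and $q$ to different blocks of $P_0$. For DFAs and Moore machines, such a string is a shortest distinguishing string. For Mealy machines, one symbol with different outputs has to be appended.

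**Definition 2** A partition $\pi$ is *stable for* $(a,C)$ if $\delta_a^{-1}(C)$ is a union of blocks. It is *stable for* $C$ if this holds for every $a$, and *stable* if it is stable for all its blocks. States in one block are *$\pi$-related*.

Stability for $C$ survives refinement. The sets for which $\pi$ is stable are closed under union and difference. A stable refinement of $P_0$ relates only equivalent states.

Running times refer to a RAM with words of $\Theta(\log(kn))$ bits that can draw uniform random integers. Outputs are numbered by integers up to $kn$.

### 2.2 Results

**Theorem 3** A tree of size $O(n)$ with the following properties can be built in expected time
$$O\big(kn\log(2+n/k)\big).$$
For any two states, it gives in constant time either the verdict 'equivalent' or the length of a shortest distinguishing string. Together with $\delta$, it gives such a string in constant time per symbol. The answers are always correct.

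Let $I$ be a finite set of user logs on which two hypotheses agree, and let $\|I\|=\sum_{\sigma\in I}(1+|\sigma|)$. An *$I$-minimal distinguishing string* is a string $\sigma\rho$ with $\sigma\in I$, where $\rho$ distinguishes the states reached by $\sigma$ and $|\rho|$ is least over all logs.

**Corollary 4** The table of shortest distinguishing strings for all pairs can be filled in expected time $O(kn+n^2)$. The length of a shortest distinguishing string after each log, and an $I$-minimal string, can be found in expected time $O(kn\log(2+n/k)+\|I\|)$.

Proof: A table entry consists of a length, a first symbol and a pointer to the entry of the successor pair. Each takes constant time by Theorem 3, and $\log_2(2+x)\le1+x$. For the second claim, run each log on both hypotheses and look up the pair that is reached. $\square$

**Theorem 5** The partition of equivalent states can be found in expected time $O(kn+n^{1.98})$. A distinguishing string, not necessarily a shortest one, can then be found for any inequivalent pair in time $O(n\log^3n)$. The probability of an error is $O(1/n)$.

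## 3 Algorithms for finding shortest distinguishing strings

### 3.1 Splitters

The algorithm refines a partition $\pi$, which starts as $P_0$. Round $t$ should turn $P_{t-1}$ into $P_t$. For each block of $P_{t-2}$, take all blocks of $P_{t-1}$ inside it except a largest one. These are the *splitters* of round $t$, and they are copied when the round starts. The algorithm stops at a round without splitters. The next lemma is Hopcroft's halving argument.

**Lemma 6** $P_t$ is the coarsest refinement of $P_{t-1}$ that is stable for all splitters of round $t$. There are fewer than $n$ splitters in total. Each splitter containing a given state is at most half as large as the previous one containing it.

Proof: The $a$-successors of two $P_{t-1}$-related states are $P_{t-2}$-related. So $P_{t-1}$ separates these successors if and only if some splitter contains exactly one of them. A block that falls into $j$ parts yields $j-1$ splitters, each of at most half its size. This gives the other two claims. $\square$

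**Example 7** Let $Q=\Sigma=\{0,1\}^d$ and $\delta(x_1\dots x_d,a)=(x_2\dots x_d0)\oplus a$, with output $x_1$. Then $P_t$ groups the states by their first $t+1$ bits. In each of $d$ rounds, the splitters cover half of the states. Reading their incoming transitions costs $\frac12kn\log_2n$ steps, whereas Theorem 3 gives $O(kn)$.

### 3.2 Testing stability

**Definition 8** Let $U=(4kn)^3$. Draw numbers $r_a$ for $a\in\Sigma$ and $z_q$ for $q\in Q$, independently and uniformly from $\{1,\dots,U\}$. Each block of $\pi$ has a *leader*, and $\ell(q)$ is the leader of the block of $q$.

- The *weight* $u(q)$ is $z_q$ if $q$ is not a leader. The weight of a leader is minus the sum of $z_q$ over the other states of its block.
- The *checksums* are $V[a,y]=r_a\sum_{q\in\delta_a^{-1}(y)}u(q)$.

All these numbers fit in a constant number of words.

**Lemma 9** Let $G\subseteq\Sigma$ and $f:Q\to\mathbb Z$. As a polynomial in the $r_a$ and $z_q$, the sum $\sum_{a\in G}\sum_y f(y)V[a,y]$ is zero if and only if $q\mapsto f(\delta(q,a))$ is constant on every block, for every $a\in G$.

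Proof: The sum equals
$$\sum_{a\in G}\sum_{q\in Q}r_az_q\big(f(\delta(q,a))-f(\delta(\ell(q),a))\big),$$
and the monomials $r_az_q$ are distinct. $\square$

If $f$ is the indicator function of $C$, this tests stability for $(a,C)$ for all $a\in G$ at once.

Blocks are stored as segments of an array, together with their sums of $z_q$. Splitting $j$ states off a block takes $O(j)$ time. The part without the old leader takes its first state as leader. Only the weights of the two leaders change, so $V$ is repaired in $O(k)$ time.

### 3.3 Partitioning states

Testing all symbols separately would still cost $k|C|$ for a splitter $C$. Therefore, symbols are tested in groups. For a power of two $g$, the *groups of width* $g$ are the intervals $\{1,\dots,g\},\{g+1,\dots,2g\},\dots$ of $\Sigma$, of which the last may be shorter.

Each state $y$ has its own width, initially 1. It stores $W_y[G]=\sum_{a\in G}V[a,y]$ for the groups of that width only. Hence, a change of one checksum affects one entry of $W$. The width is raised by adding up neighbouring entries.

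A second structure makes the splits themselves cheap. For each symbol $a$ there is a partition $\mathcal D_a$ of $Q$, initially $\{Q\}$. Each part $D$ stores its *load* $|\delta_a^{-1}(D)|$ and a doubly linked list of its states that have an incoming $a$-transition. With precomputed lists $\delta_a^{-1}(y)$, the set $\delta_a^{-1}(D)$ can then be listed in time proportional to the load.

Algorithm 1: Handling a splitter

```
    Input: A splitter C of round t
 1  g := the largest power of two with g ≤ max(1, k/|C|);
 2  Raise the width of every y ∈ C to g;
 3  for each group G of width g do T[G] := sum of W_y[G] over y ∈ C;
 4  for each group G of width g do
 5      if T[G] ≠ 0 then
 6          for a ∈ G do
 7              if the sum of V[a,y] over y ∈ C is not 0 then
 8                  Replace the part D ⊇ C of 𝒟_a by C and D\C;
 9                  X := the a-predecessors of the one with smaller load;
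10                  Split the blocks of π by X;
11                  Update u, V, W and T;
    Result: π is stable for C, unless a test has erred
```

The splitters containing a state shrink, so line 2 never has to lower a width. Line 5 reads the current value of $T[G]$, including earlier updates from line 11.

### 3.4 Splitting tree

All splits are recorded in a tree with root $Q$. Its top part records the construction of $P_0$. For DFAs and Moore machines, this is one split with label $(0,\epsilon)$. For Mealy machines, the blocks are grouped by their output on each symbol $a$ in turn, and a block that splits gets label $(0,a)$. With one reusable array indexed by outputs, this takes $O(kn)$ time. A block that is split on line 10 gets label $(t,a)$ and two children.

The tree has $O(n)$ nodes. After linear preprocessing, lowest common ancestors can be found in constant time (Harel and Tarjan, 1984). The *label of a pair* of states is the label of the lowest common ancestor of their leaves. Let $s(p,q)$ be its first component, or $\infty$ if the states share a leaf.

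Finally, the tree is checked. List the states as $q_1,\dots,q_n$, leaf by leaf from left to right. The tree is *accepted* if
$$s(\delta(q_i,a),\delta(q_{i+1},a))\ \ge\ s(q_i,q_{i+1})-1\quad\text{for all } i<n \text{ and } a\in\Sigma. \tag{1}$$
Otherwise the algorithm starts again with new random numbers.

## 4 Algorithm analysis

### 4.1 Correctness

Let $\hat P_t$ be the value of $\pi$ after round $t$, kept constant after the last round. The algorithm takes its splitters from these partitions. The counting claims of Lemma 6 hold for them too, whether or not they equal the $P_t$.

**Lemma 10** Line 10 refines $\pi$ exactly by $\delta_a^{-1}(C)$, and it creates at least one block. Moreover, $P_t$ refines $\hat P_t$ for all $t$.

Proof: Two invariants hold during round $t$. Each part $D$ of $\mathcal D_a$ is a union of blocks of $\hat P_{t-1}$, and $\pi$ is stable for $(a,D)$. By the first, $C$ lies in a single part $D$. By the second, splitting by $\delta_a^{-1}(C)$ and splitting by $\delta_a^{-1}(D\setminus C)$ have the same effect. Both invariants hold again after line 10.

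A non-zero value on line 7 implies by Lemma 9 that $\pi$ is not stable for $(a,C)$. So some block splits.

Finally, assume that $P_{t-1}$ refines $\hat P_{t-1}$. Then $C$ is a union of blocks of $P_{t-1}$, so $\delta_a^{-1}(C)$ is a union of blocks of $P_t$. The last claim follows by induction. $\square$

**Lemma 11** The tree is accepted if and only if $s=\mathrm{sep}$. This happens with probability at least $1/2$.

Proof: The function $\mathrm{sep}$ satisfies (1) by Definition 1. Conversely, suppose that (1) holds and that $\hat P_{t-1}=P_{t-1}$ for some $t\ge1$. Each block of $\hat P_t$ is an interval of the list. Two neighbours in it have $s(q_i,q_{i+1})>t$. By (1), their $a$-successors are $P_{t-1}$-related for every $a$, so the neighbours are $P_t$-related. Thus $\hat P_t$ refines $P_t$, and Lemma 10 gives equality. By induction, $s=\mathrm{sep}$.

Now consider the *ideal run*, in which the $r_a$ and $z_q$ are indeterminates. By Lemmas 6, 9 and 10, it computes every $P_t$ correctly. It is determined by the input and makes fewer than $2kn$ tests. A non-zero polynomial of degree at most two vanishes at the random point with probability at most $2/U$ (Schwartz, 1980). Hence, the real run deviates from the ideal run with probability at most $4kn/U\le1/2$. $\square$

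**Lemma 12** An accepted tree gives a shortest distinguishing string for any inequivalent pair, in constant time per symbol.

Proof: Let $(t,a)$ be the label of $(p,q)$, with $t\ge1$. Exactly one of the two $a$-successors lies in the splitter that separated $p$ and $q$, and this splitter is a block of $P_{t-1}$. So the value of $\mathrm{sep}$ on the successors is at most $t-1$. It cannot be smaller, since $\mathrm{sep}(p,q)=t$.

Output $a$ and continue with the successors. After $t$ symbols, the label is $(0,\epsilon)$ or $(0,b)$. In the second case, output $b$ as well. $\square$

### 4.2 Time complexity

**Lemma 13** One attempt takes $O(kn\log(2+n/k))$ time, for every choice of the random numbers.

Proof: Initialization and the check (1) take $O(kn)$ time. Fewer than $n$ blocks are created, so line 11 takes $O(kn)$ time in total. If each new block remembers its ancestor at the start of the round, finding and copying the splitters costs $O(n+\sum_C|C|)$. The sum is dominated by the cost of line 3. Put $L=\max(0,\log_2(n/k))$. The remaining costs are as follows.

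1. *Line 2.* Raising the width of a state from $g'$ to a larger value costs $O(k/g')$. The widths are distinct powers of two, so this is $O(k)$ per state.

2. *Lines 3–8 for $|C|>k$.* Here $g=1$, and the cost is $O(k|C|)$. By Lemma 6, a state lies in at most $L$ such splitters. The total is $O(knL)$.

3. *Lines 3–5 for $|C|\le k$.* Since $g>k/(2|C|)$, there are $O(|C|)$ groups. Charge $O(|C|)$ to each state of $C$. The sizes of these splitters start at $k$ or less and halve each time. So each state is charged $O(k)$ altogether.

4. *Lines 6–8 for $|C|\le k$.* One group costs $O(g|C|)=O(k)$. It is entered only if $T[G]\neq0$. Then some symbol of $G$ passes line 7, and a block is created. So fewer than $n$ groups are entered.

5. *Lines 9–10.* They cost $O(|X|)$ and are executed fewer than $n$ times. The executions with $|X|\le k$ cost $O(kn)$. Suppose that $|X|>k$ and $q\in X$. The load of the part of $\mathcal D_a$ that contains $\delta(q,a)$ has just been at least halved, and it still exceeds $k$. It was $n$ initially. So each transition $(q,a)$ is involved at most $L$ times, and the total is $O(knL)$. $\square$

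Proof of Theorem 3: By Lemma 11, the expected number of attempts is at most two, and an accepted tree gives the right lengths. Lemma 12 gives the strings and Lemma 13 the time bound. $\square$

## 5 Partitioning states in subquadratic time

This section proves Theorem 5. For $k>n$, Theorem 3 applies. If $k<n^{0.98}$, the alphabet is padded with copies of a symbol. So assume that $n$ is large and $n^{0.98}\le k\le n$. The aim is expected time $O(kn)$.

Put $\gamma=\lceil n^{0.021}\rceil$ and $h=\gamma^2$. A block is *big* if it has more than $n/h$ states. It is shown first that all other blocks can be used as splitters in linear total time. Next, distinguishing strings are found for a small sample of states. These strings reveal enough big blocks to finish with one more pass over the transitions.

The analysis concerns the ideal run, in which the $r_a$ and $z_q$ are indeterminates and all other choices are random. Errors of the real run are treated at the end. Dictionaries and grouping use hashing, in constant expected time per operation, and items are listed in order of insertion.

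### 5.1 Comparing states

The *profile* of a state $q$ for a set $Y$ is $\{a\mid\delta(q,a)\in Y\}$. Profiles divide each block into *profile classes*. Let $\Delta(Y)$ be the number of states that remain when one largest profile class is removed from every block.

**Lemma 14** Let $n/k\le g\le k$. A partition can be maintained under refinement in expected time $O(kn)$, plus $O(1)$ for each move of a state to a new block, so that the following query is supported. Given a non-empty set $Y$, report for every block all profile classes except a largest one. A query takes expected time
$$O\big(|Y|n/g+\min(n,(n/g)^2)+\Delta(Y)\,g\,|Y|\big).$$

Proof: Store the non-zero sums $M[q,y]=\sum_{a:\delta(q,a)=y}r_a$ in a dictionary. Then $v(q)=\sum_{y\in Y}M[q,y]$ identifies the profile of $q$, and it can be evaluated in $O(|Y|)$ time.

Call a block *tiny* if it has at most $g$ states. The states start in *home buckets* of at most $g$ consecutive states. When states first come to lie in a tiny block, that block is moved to the latest *extra bucket*. A new extra bucket is opened once the latest one has at least $g$ states. So there are $O(n/g)$ buckets of size at most $2g$, and every tiny block lies in one extra bucket.

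Let $c(q)=z_q$ in a home bucket, and $c(q)=u(q)$ in an extra bucket. For every bucket $J$ and state $y$, maintain
$$E[J,y]=\sum_{q\in J}c(q)M[q,y].$$
This table has $O(kn)$ entries. Buckets and coefficients change $O(n)$ times, at a cost of $O(k)$ each. Also maintain $A[J,B]=\sum_{q\in J\cap B}z_q$ for each home bucket $J$ and block $B$ that intersect. There are $O(\min(n,(n/g)^2))$ such pairs, and moving a state changes at most two of these sums.

For a query, draw a uniform *reference* state from each block that is not tiny, and evaluate $v$ on it. The reference of a tiny block is its leader. For each bucket, compute
$$\sum_{y\in Y}E[J,y]-\sum_BA[J,B]\,v(\mathrm{ref}(B))=\sum_{q\in J}z_q\big(v(q)-v(\mathrm{ref}(q))\big).$$
Here $\mathrm{ref}(q)$ is the reference of the block of $q$, and the sum over $B$ is empty for an extra bucket. Evaluate $v$ on all states of the buckets with a non-zero result. This finds every state that differs from its reference.

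Every evaluated extra bucket contains a tiny block that contributes to $\Delta(Y)$. Consider any other block $B$, with a largest profile class of size $b$. The expected number of its states that differ from the reference is at most
$$\frac b{|B|}(|B|-b)+\frac{|B|-b}{|B|}|B|\le2(|B|-b).$$
So at most $2\Delta(Y)$ buckets are evaluated in expectation, each in $O(g|Y|)$ time.

Group the states found by block and value. If the class of a reference is not a largest one, at least half of its block has been found. That class can then be listed within the same bound. $\square$

**Lemma 15** After $O(kn)$ preprocessing, the following query takes $O(|X|\log^2n)$ time. Given states $p,q$ and a set $X$, find a symbol $a$ such that exactly one of $\delta(p,a),\delta(q,a)$ lies in $X$, if there is one. A symbol can be switched off for these queries, or on again, in $O(n\log n)$ time.

Proof: Radix sort all transitions by source, target and symbol. Put a balanced tree of partial sums of the $r_a$ on top. For a state $q$ and an interval of symbols, the sum of the $r_a$ with $\delta(q,a)\in X$ then takes $O(|X|\log n)$ time. If these sums differ for $p$ and $q$, they differ on one half of the interval. So a binary search finds $a$. Switching a symbol off sets $n$ leaves to zero. $\square$

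### 5.2 Closed partitions

**Definition 16** A partition is *closed* if it is stable for all its blocks that are not big. The *closure* of a partition is its coarsest closed refinement.

The closure is obtained by repeatedly refining by the profiles for a set that is, or has been, a non-big block. Indeed, such a set is a union of non-big blocks of any closed refinement. So a closed refinement refines every intermediate result.

**Lemma 17** Suppose that a partition starts as $P_0$ and undergoes arbitrary, explicitly given refinements. It can be replaced by its closure whenever desired, in total expected time $O(kn)$ plus $O(n)$ per given refinement. The sets whose profiles are used have total size $O(n\log n)$.

Proof: Keep a queue of sets, initially the non-big blocks of $P_0$. When a big block splits, add all its non-big parts. When another block splits, add all parts except a largest one. To close the partition, take sets from the queue and refine by their profiles, until the queue is empty.

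Every non-big block was either queued, or is the difference of its non-big parent and queued sets. By induction, the result is closed. Fewer than $2n$ sets are queued, and each state lies in at most $1+\log_2n$ of them. Furthermore, $\sum\Delta(Y)\le n\log_2n$, because the block of a counted state is at least halved.

Use two instances of Lemma 14. For $|Y|\le n^{0.2}$, take $g=\lceil n^{0.6}\rceil$. These queries cost $O(n^{1.8}\log n)$ together. For the $O(n^{0.8}\log n)$ larger sets, take $g=\gamma$. As $|Y|\le n/\gamma^2$, they cost
$$O\big(n^2\log n/\gamma+n^{1.8}\log n\big)=O(n^{1.979}\log n)=O(kn).\qquad\square$$

A refinement $\theta$ of $\Gamma$ *branches from* $\Gamma$ if some block of $\Gamma$ contains two big blocks of $\theta$. In a chain of refinements, the big blocks form a forest with fewer than $h$ leaves. So fewer than $h$ members of the chain branch from their predecessor.

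### 5.3 Distinguishing a sample of states

Let $S$ consist of $\lceil n^{0.13}\rceil$ independent uniform states. Algorithm 2 maintains a partition $\theta$ that only has to be right on $S$. It may separate equivalent states elsewhere, and it uses this freedom to get rid of most instabilities without finding them.

**Definition 18** Fix a partition $\Gamma$, and let $\kappa$ refine it.

- $\kappa$ is *consistent* if the $a$-successors of $\kappa$-related states are $\kappa$-related whenever they are $\Gamma$-related.
- A symbol $a$ *violates* $\kappa$ if some $\kappa$-related states have $a$-successors that are not $\Gamma$-related.
- To *apply* $a$ is to refine by the $\Gamma$-block of the $a$-successor. This takes $O(n)$ time.
- For a set $R$ of $\Gamma$-related pairs, $\langle R\rangle$ is the finest consistent partition that relates them. It exists, since $\Gamma$ is consistent and consistency is preserved by intersecting equivalence relations.

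Algorithm 2: Partitioning a sample

```
   Input: The sample S
1  θ := P_0;
2  Γ := θ;
3  Select each symbol independently with probability 1/h;
4  Apply the selected symbols to θ, and close θ;
5  if θ branches from Γ then go to line 2;
6  θ := ⟨R⟩, with R as in Lemma 20;
7  Apply all symbols that violate θ, and close θ;
8  if θ branches from Γ then go to line 2;
   Result: A stable refinement θ of P_0
```

An *epoch* starts at line 2, so there are at most $h$ epochs.

A closed $\theta$ that does not branch from $\Gamma$ is consistent. Otherwise two related states would have successors in two blocks of $\theta$ inside one block of $\Gamma$. One of those two blocks is not big, which contradicts closedness. Hence, $\theta$ is consistent when line 6 is reached. At the end it is consistent and no symbol violates it, so it is stable.

**Lemma 19** In each epoch, the following holds with probability $1-O(n^{-2})$. When line 6 is reached, for every set $R$ of $\theta$-related pairs, at most $4|R|h\ln n$ symbols violate $\langle R\rangle$.

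Proof: The partition $\langle R\rangle$ depends only on $\Gamma$ and $R$. There are at most $n^{2j}$ sets of $j$ pairs. If more than $4jh\ln n$ symbols violate $\langle R\rangle$, line 3 misses them all with probability at most $n^{-4j}$. The sum of $n^{-2j}$ over $j\ge1$ is $O(n^{-2})$.

If $R$ consists of $\theta$-related pairs, then $\langle R\rangle$ refines the consistent partition $\theta$. No selected symbol violates $\theta$, so none violates $\langle R\rangle$. $\square$

The time bounds below assume this event.

**Lemma 20** When line 6 is reached, one can compute $\langle R\rangle$ in expected time $O(n^{1.9})$, for some set $R$ of $O(n^{0.85})$ $\theta$-related pairs that connects all $\theta$-related states of $S$.

Proof: *Preparation.* Put $N=n^{0.15}$. A *random pair* consists of a uniform state and a uniform state of its $\theta$-block. Draw $\lceil n^{0.85}\rceil$ independent random pairs. For each drawn pair and each $a$, join the two $a$-successors by an edge if they are $\Gamma$-related. Let $Z$ be the partition of $Q$ into connected components. It is found in $O(kn^{0.85})$ time.

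For each component $Y$ with $|Y|\le N$, run the query of Lemma 14 on $\theta$, with $g=\lceil n^{0.6}\rceil$. Add $Y$ to a list $L(q)$ for each reported state $q$.

*The lists are short.* A block $B$ with profile classes of sizes $b_i$ satisfies $|B|-\max b_i\le\sum b_i(1-b_i/|B|)$. So $\Delta(Y)$ is at most $n$ times the probability that a fresh random pair has different profiles for $Y$. In that case $Y$ contains exactly one of its $a$-successors, for some $a$.

By Lemma 19 for a single pair, the symbols whose successors are not $\Gamma$-related account for at most $8h\ln n$ components. The other symbols account for at most $2d$ components, where $d$ is the drop in the number of components when the edges of the fresh pair are added.

A fixed set of edges causes no larger drop when more edges are already present. So the expected drops caused by successive random pairs are non-increasing. Their sum is less than $n$, which gives $\mathbb E[d]\le n^{0.15}$. Therefore
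$$\mathbb E\Big[\sum_q|L(q)|\Big]\le\mathbb E\Big[\sum_{Y\in Z}\Delta(Y)\Big]=O(n^{1.15}).$$
The queries thus take expected time $O(n\cdot n^{0.8}+n^{1.15}\cdot n^{0.6}\cdot N)=O(n^{1.9})$.

*Merging.* Let $R$ consist of the drawn pairs and at most $|S|$ pairs that connect the $\theta$-related states of $S$. Start with a partition $\kappa$ into singleton classes. A merge relabels the smaller class. Each class has a representative whose list is shortest, and each merge puts the two old representatives in a queue as a pair.

First merge the pairs of $R$ and the states of each component of $Z$. Then use the following rules until nothing is left to do.

1. If two classes with more than $N$ states lie in one block of $\theta$, merge them, and add a pair that joins them to $R$.
2. For each queued pair $(p,q)$ and each $Y\in L(p)\cup L(q)$, repeat the following. Let $X$ be the class containing $Y$. Stop if $|X|>N$, or if Lemma 15 finds no symbol for $p,q,X$. Otherwise let $a$ be the symbol found. Merge the $a$-successors of $p$ and $q$ if they are $\Gamma$-related, and switch $a$ off if they are not.
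3. For each symbol $a$ that is off, enter every state $q$ in a dictionary under the key (class of $q$, $\Gamma$-block of $\delta(q,a)$). Do so again whenever $q$ is relabelled. If the key already holds a state, merge the $a$-successors of the two states.

Rule 1 is used fewer than $n/N$ times, so $|R|=O(n^{0.85})$. Every merge is forced by $R$ or by consistency. Hence, $\kappa$ refines $\langle R\rangle$, which refines $\theta$.

*The result is consistent.* Rule 3 ensures this for the symbols that are off. Let $a$ be a symbol that stayed on. Let $(p,q)$ be a queued pair whose $a$-successors $y,y'$ end in different classes, and let $Y$ be the component of $y$.

If $|Y|\le N$, then $p$ and $q$ are $\theta$-related and have different profiles for $Y$. So $Y\in L(p)\cup L(q)$. Rule 2 cannot have stopped for lack of a symbol, because $a$ was available. Thus the class of $y$ has more than $N$ states. This also holds if $|Y|>N$, and the same argument applies to $y'$.

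The relation "in one class, or both in classes of more than $N$ states" is transitive, and the queued pairs span $\kappa$. So this relation holds for the $a$-successors of any $\kappa$-related pair. If these successors are $\Gamma$-related, they are $\theta$-related by the consistency of $\theta$. By rule 1, they are then in one class. Hence $\kappa=\langle R\rangle$.

*Cost of merging.* Charge the two lists of a queued pair to the state that ceases to be a representative. Its list is the longer one, so the total is at most $2\sum_q|L(q)|$. Every successful query merges two classes or switches a symbol off. So rule 2 makes $O(n^{1.15})$ queries in expectation, each of cost $O(N\log^2n)$.

A symbol that is switched off violates $\langle R\rangle$. By Lemma 19, there are $O(n^{0.85}h\log n)$ of them. Each costs $O(n\log n)$, including rule 3 and switching it on again at the end. This is $O(n^{1.892}\log^2n)$. $\square$

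**Lemma 21** Algorithm 2 takes expected time $O(kn)$. Afterwards, $\theta$-related states are equivalent. For two states of $S$ that $\theta$ separates, a string of length less than $n$ that leads them to different blocks of $P_0$ can be found in $O(n\log^3n)$ time.

Proof: Closing is covered by Lemma 17. Over all epochs, lines 3–4 apply at most $k$ symbols in expectation, and line 6 costs $O(hn^{1.9})=O(n^{1.942})$.

For line 7, divide $\Sigma$ into fixed groups of at most $h$ consecutive symbols. Maintain $\sum_{a\in G}V[a,y]$ for the partition $\theta$, at a cost of $O(k)$ per new block. Use Lemma 9, with $f(y)$ the number of the $\Gamma$-block of $y$. This finds all groups that contain a violating symbol in $O(kn/h)$ time. Apply all symbols of those groups. By Lemmas 19 and 20, there are $O(n^{0.85}h\log n)$ such groups. Over all epochs, applying them costs $O(n^{1.85}h^3\log n)=O(n^{1.976}\log n)=O(kn)$.

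The second claim holds because $\theta$ is stable.

For the third claim, record the refinements in a splitting tree, so that the step that separated a pair is found in constant time. Start with the given pair from $S$, and *trace* it as follows.

- If the pair is separated by $P_0$, stop.
- If it was separated by applying $a$, continue with its $a$-successors.
- If it was separated by the profiles for $Y$, obtain $a$ from Lemma 15 with $X=Y$, and continue with the $a$-successors.

Each new pair was separated strictly earlier than the previous one.

Suppose that the trace meets a pair separated by line 6. Just before that step, this pair and all previous pairs of the trace were $\theta$-related, and hence $\Gamma$-related. The first pair lies in $S$, so $\langle R\rangle$ relates it. By consistency, $\langle R\rangle$ relates all these pairs, which is a contradiction.

So the trace reaches $P_0$ in fewer than $n$ steps. It uses each set $Y$ at most once, and Lemmas 15 and 17 give the time bound. $\square$

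### 5.4 From the sample to all states

A second partition $\pi$ is now built from scratch. It is only refined by predecessors of blocks, so it never separates equivalent states.

Let $F(\pi)$ be the coarsest closed refinement of $\pi$ that is stable for all blocks of $\pi$. It is found by grouping the states by their own block and the blocks of their $k$ successors, and then closing. The grouping is a radix sort and takes $O(kn)$ time.

Algorithm 3: Partitioning all states

```
   Input: The sample S and the result θ of Algorithm 2
1  π := the closure of P_0;
2  while some s, s' ∈ S are π-related but not θ-related do
3      Obtain a string for s, s' from Lemma 21;
4      Let wa be its shortest prefix leading s, s' to different blocks of π;
5      Refine π by the π-block of the a-successor, and close π;
   Result: F(π)
```

**Lemma 22** Algorithm 3 takes expected time $O(kn)$.

Proof: After line 5, the states reached by $w$ are separated. Consider the shortest prefix of $w$ with this property. If it is empty, $\pi$ has become finer on $S$. Otherwise the two states it reaches are successors of related states. As $\pi$ is closed, both lie in big blocks. They were related before line 5, so the new partition branches from the old one.

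Hence, there are at most $|S|+h$ iterations. Apart from closing, each costs $O(n\log^3n)$. Lemma 17 covers the rest. $\square$

**Lemma 23** With probability $1-O(1/n)$, Algorithm 3 returns the partition of equivalent states.

Proof: Let $\pi_0,\dots,\pi_m$ be the values of $\pi$ on line 2, and put $\tau_i=F(\pi_i)$. These partitions depend on $S$. It is shown first that $\tau_m$ belongs to a small family that does not.

By the definition of $F$, the partition $\tau_i$ refines $\pi_{i+1}$, and $\tau_{i+1}$ refines $\tau_i$. So $\tau_{i+1}$ is the coarsest closed refinement of $\tau_i$ that is stable for the blocks of $\pi_{i+1}$.

Every refinement of $\tau_i$ is stable for the non-big blocks of $\tau_i$. It is therefore stable for a block $B$ of $\pi_{i+1}$ if and only if it is stable for the union of the big blocks of $\tau_i$ inside $B$. Thus $\tau_{i+1}$ is determined by $\tau_i$ and the way in which $\pi_{i+1}$ groups the big blocks of $\tau_i$. There are at most $h^h$ groupings.

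If $\pi_{i+1}$ does not branch from $\pi_i$, both give the same grouping, and $\tau_{i+1}=\tau_i$. Fewer than $h$ steps branch, and $\tau_0$ is fixed by the input. So $\tau_m$ lies in a family of at most $h\cdot h^{h^2}$ partitions that is determined by the input.

The sample misses a given big set with probability at most $e^{-|S|/h}$. Here $|S|/h=\Theta(n^{0.088})$, whereas $h^2\ln h=O(n^{0.084}\log n)$. By a union bound, with probability $1-O(1/n)$ the sample meets every big block of every partition in the family. Assume this.

Suppose that two big blocks of $\tau_m$ lie in one block of $\pi_m$. Take a state of $S$ from each. These two states are $\theta$-related because the loop has ended, so they are equivalent. But $\tau_m$ separates no equivalent states, which is a contradiction.

Consequently, each big block of $\tau_m$ is a block of $\pi_m$ minus non-big blocks of $\tau_m$. So $\tau_m$ is stable. It refines $P_0$ and separates no equivalent states, which proves the lemma. $\square$

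Proof of Theorem 5: Run Algorithms 2 and 3. The event of Lemma 19 fails in some epoch with probability $O(h/n^2)$. The expected time until the end or the first such failure is $O(kn)$. Cut off an attempt after $ckn$ steps and start again. By Markov's inequality, an attempt finishes with probability at least $1/2$ for a suitable constant $c$.

Distinguishing strings are traced through the splitting tree of Algorithm 3, as in Lemma 21. For the one grouping step in $F$, the symbol is found by trying all $k\le n$ symbols. For Mealy machines, the last symbol comes from the tree of $P_0$.

It remains to compare the real run with the ideal run. An attempt computes $O(n^2)$ polynomials of degree at most two, and uses them only for equality tests. Including the traces of all pairs, $O(n^4)$ equalities are relevant. Each is decided wrongly with probability at most $2/U$, and $U\ge n^5$. Together with Lemma 23, an attempt gives a wrong answer with probability $O(1/n)$. The expected number of attempts is constant. $\square$

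## 6 Related work

The table of strings and its use for user logs come from van den Bos (2015). Van den Bos et al. (2016) extend the metric to general weight functions. The closest algorithmic result is the $O(kn\log n)$ bound of Smetsers et al. (2016). Splitting trees and the way strings are read from them are taken from these works. Their algorithms are deterministic, whereas the ones given here are randomized.

The partitions $P_t$ go back to Moore (1956). Choosing the smaller half, also separately for each symbol, is due to Hopcroft (1971). Hopcroft and Karp (1971) decide equivalence of a single pair in almost linear time, without producing the table. The merging in Lemma 20 follows their method, and its third rule is the signature table of Downey et al. (1980).

Groote et al. (2023) prove an $\Omega((m+n)\log n)$ bound for partition refinement on systems with $m$ transitions. They count moved states and use a family with two input symbols, so there is no conflict with Theorem 3. The lower bound of Berkholz et al. (2017) for colour refinement charges for the edges between the sets involved in a refinement. The checksums avoid reading most of those edges.

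Testing identities with random weights is due to Freivalds (1977). Finding the edges that leave a set through cancelling sums is known from Ahn et al. (2012). Aamand et al. (2021) use such sums to select the groups of edges worth scanning in decremental connectivity, which is close in spirit to Algorithm 1 and Lemma 14.

The sampling arguments also have known models. Lemma 19 follows Clarkson (1995), the bound on the lists in Lemma 20 resembles the sampling lemma of Karger et al. (1995), and Lemma 23 uses the counting argument of Blumer et al. (1987).

## 7 Conclusion

Shortest distinguishing strings for all pairs of states were found in expected time $O(kn\log(2+n/k))$. The algorithm tests stability with checksums that cost $O(k)$ per split, and it stores them in coarser groups as the splitters shrink. As a result, the table behind the user log metric takes expected time $O(kn+n^2)$, with no condition on the number of inputs or outputs.

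The partition of equivalent states was found in expected time $O(kn+n^{1.98})$. Here the big blocks were discovered through a sample of states, so that they could all be used as splitters in a single pass.

## 8 Future work

Theorem 5 does not give shortest strings, because its refinements are not made in order of length. It is open whether shortest strings for all pairs can be found in time $O(kn+n^{2-\varepsilon})$. The exponent $1.98$ was not optimized, and no experiments were done. It also remains open whether randomness can be avoided, and whether $o(n\log n)$ time is possible for two input symbols.
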